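# Tsallis Regularized Optimal Transport and the Limits of Ecological Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsallis regularized optimal transport (TROT) was proposed by Muzellec, Nock, Patrini and Nielsen as a way to estimate an $n\times n$ joint distribution from its marginals. We determine how accurate it can be, by comparing its worst-case Kullback-Leibler error with the smallest one achievable for the same marginals. Every separable convex regularizer, combined with any fixed cost matrix, loses a factor $\Omega(\log n/\log\log n)$. Tsallis entropy with $1-q\sim\log\log n/\log n$ matches this bound, whereas for Shannon entropy the factor is infinite. The barrier disappears once the cost may depend on the marginals: one Sinkhorn scaling with an explicit cost is always within one bit, and within a factor $2.45$, of the optimum. For the power divergence of order $\alpha>1$, every estimator that respects the marginals loses a factor of order $n^{(\alpha-1)^2/\alpha}$, and this is tight. The escort of a weighted TROT plan with $q=1/\alpha$ loses only a constant.

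## 1 Introduction

Regularized optimal transport selects one joint distribution among all those with given marginals. Ecological inference asks for such a selection: from the ethnic composition of a county and its election results, estimate the table of ethnicity against vote [6, 11]. Muzellec, Nock, Patrini and Nielsen [13] connected the two. They replace the Shannon regularizer of [4] by the Tsallis entropy of index $q$, use one cost matrix for all counties, tune $q$ and the regularization strength, and score the result by its Kullback-Leibler (KL) divergence from the true table. They observe that the method remains useful with a constant cost matrix, in which case their tuning selects $q=0.8$.

The evidence in [13] on accuracy is empirical. It leaves open whether Tsallis entropy is a good regularizer for this task, whether another would do better, and whether a transportation plan is the right output at all. Some marginals nearly determine the table and others say very little about it. We therefore compare an estimator, for each pair of marginals, with the best worst-case error for that pair, and call the largest quotient its *ratio*.

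We make *three* contributions. (i) We find the best worst-case KL error for all marginals, up to one bit and up to a factor $2.45$, and give a simple estimator that achieves these bounds. (ii) We prove that the best ratio obtainable from a separable regularizer and a fixed cost is $\Theta(\log n/\log\log n)$, and that TROT attains it. This is our main result. (iii) For the power divergences of order $\alpha>1$, such as Pearson's $\chi^2$, we find the exact polynomial order of the loss incurred by outputting a transportation plan, and show how to avoid it.

Work since [13] has treated general convex regularizers, for transport [5] and for inference from marginals [8], as well as their approximation of the unregularized cost [7, 17]. We know of no earlier bound comparing such estimates with the minimax error. The closest results are in information theory. Maximum entropy is minimax for the logarithmic loss [9], but that loss does not subtract the entropy of the truth, and we shall see that the difference matters. Minimax divergence over a general family is characterized by a capacity [10, 16, 18], which here is an optimization over priors on exponentially many tables. We borrow the averaging argument behind that characterization, and Shtarkov's idea of using the upper envelope of the family [15]. One-bit and finer approximations are known for the *minimum entropy* of a coupling [1, 2], where the size of cells and the forest structure of vertices also play a role. They estimate the worst-case error of the independent table, while we need a lower bound for all estimates. Our rounding lemma follows the approach of Shepherd and Vetta to demand matching [14].

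Definitions are in § 2. The minimax error is studied in § 3, separable regularizers in § 4, and power divergences in § 5. We conclude in § 6. All proofs are in the Supplementary Material (SM).

## 2 Basic definitions and concepts

Let $\mathbf r,\mathbf c$ be probability vectors of length $n$. A *table* is an element of
$$U=U(\mathbf r,\mathbf c)=\{P\ge 0: P\mathbf 1=\mathbf r,\ P^\top\mathbf 1=\mathbf c\}.$$
A *line* is a row or a column, and lines of zero mass are deleted. We write $P(S)$ for the mass of a set of cells $S$, and set
$$\mu_{ij}=\min(r_i,c_j),\qquad \delta=1-\max\{\max_i r_i,\ \max_j c_j\}.$$
We assume $\delta>0$, since otherwise there is only one table.

A nonnegative matrix with line sums at most $\mathbf r,\mathbf c$ can be *completed* to a table by adding a multiple of the product of the residual marginals. In particular, $\mu_{ij}$ is the largest possible value of $p_{ij}$.

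For $q,\lambda>0$ and a cost matrix $M$, the plan $\mathrm{TROT}(q,\lambda,M)$ minimizes $\langle P,M\rangle-H_q(P)/\lambda$ over $U$. Here $H_q(P)=(1-q)^{-1}\sum_{ij}(p_{ij}^q-p_{ij})$, and $H_1$ is Shannon's entropy. For $q=1$ we speak of the Sinkhorn plan.

An *estimate* is any probability matrix $X$. We measure its error by the divergences of [13],
$$K_1(P,X)=\sum_{ij}p_{ij}\ln\frac{p_{ij}}{x_{ij}},\qquad K_\alpha(P,X)=\frac{\sum_{ij}p_{ij}^\alpha x_{ij}^{1-\alpha}-1}{\alpha-1}\quad(\alpha>1).$$

**Definition 1.** The *risk* of $X$ and the *minimax risk* are
$$\mathrm{risk}_\alpha(X)=\max_{P\in U}K_\alpha(P,X),\qquad R_\alpha=\inf_X\ \mathrm{risk}_\alpha(X).$$
An *estimator* is a map $(\mathbf r,\mathbf c)\mapsto X$. Its *$K_\alpha$-ratio* is the supremum of $\mathrm{risk}_\alpha(X)/R_\alpha$ over all marginals of length $n$. It is *proper* if it always outputs a table.

## 3 The minimax risk of ecological inference

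Deciding whether $R_1=\ln 2$ is already NP-hard (SM, § B). A concave program nevertheless approximates $R_1$ well. Define
$$F(P)=\sum_{ij}p_{ij}\ln\frac{\mu_{ij}}{p_{ij}},\qquad V=\max_{P\in U}F(P),$$
and let $X^\star$ be the maximizer. Since $2\ln\mu_{ij}=\ln r_i+\ln c_j-|\ln r_i-\ln c_j|$, this is the Sinkhorn plan, with $\lambda=1$, for the cost
$$m^\star_{ij}=\tfrac12\,|\ln r_i-\ln c_j|.$$

**Theorem 1.** *For all marginals,*
$$\max\{V-\ln(1+\delta),\ \delta\ln2\}\ \le\ R_1\ \le\ \mathrm{risk}_1(X^\star)\ \le\ V.$$
*Hence $V\le R_1+\ln 2$ and $V\le(1+1/\ln2)R_1$, and the constant in the last inequality is best possible. In particular, the $K_1$-ratio of $X^\star$ is below $2.45$.*

The additive guarantee extends to side information, such as the results of a survey.

**Theorem 2.** *Let $k\ge1$, let $C\subseteq\mathbb R^k$ be closed and convex, and suppose that*
$$\mathcal P=\{P\in U:(\langle P,M_1\rangle,\dots,\langle P,M_k\rangle)\in C\}$$
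*is nonempty. If $X$ maximizes $F$ over $\mathcal P$, then*
$$F(X)-\ln(1+\sqrt k)\ \le\ \inf_{X'}\max_{P\in\mathcal P}K_1(P,X')\ \le\ \max_{P\in\mathcal P}K_1(P,X)\ \le\ F(X).$$
*The first inequality can be an equality whenever $k$ is a perfect square.*

For example, suppose we know that $\langle P,M\rangle\le\tau$, where $\tau$ exceeds the optimal transport cost. By Lagrange duality, $X$ is the Sinkhorn plan for the cost $\lambda M+M^\star$, for some $\lambda\ge0$. It is within one bit of minimax.

## 4 How far regularization can go

The cost $M^\star$ changes from county to county. In [13], the objective is shared and only the constraints change. We now consider all separable methods of that kind.

**Definition 2.** A *separable rule* is an estimator
$$X=\arg\min_{P\in U}\sum_{ij}\phi_{ij}(p_{ij}),$$
where each $\phi_{ij}$ is continuous and strictly convex on $[0,1]$, is differentiable on $(0,1)$, and does not depend on the marginals.

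The functions may depend on the cell and on $n$. The definition thus covers TROT with any cost, as well as strictly convex $f$-divergences to a fixed positive reference table, such as a statewide average, under the same regularity.

**Theorem 3.** *The following hold, with $n$ sufficiently large in (i) and (ii).*

*(i) Every separable rule has $K_1$-ratio at least $\dfrac{\ln n}{15\ln\ln n}$.*

*(ii) For every cost matrix $M$, there is a single pair of marginals on which*
$$\mathrm{risk}_1(\mathrm{TROT}(q,\lambda,M))\ \ge\ \frac{\ln n}{15\ln\ln n}\,R_1\qquad\text{for all } q,\lambda>0.$$

*(iii) For $q\ge1$ and $n\ge3$, the $K_1$-ratio of $\mathrm{TROT}(q,\lambda,M)$ is infinite for all $\lambda$ and $M$.*

The hard instances have only two rows. By (ii), even tuning $q$ and $\lambda$ separately for each county does not remove the loss. Part (iii) applies to the independent table $\mathbf r\mathbf c^\top$. This is also the output of any regularization by a divergence to $\mathbf r\mathbf c^\top$ when the cost is constant.

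The lower bound is matched by the "no prior" version of TROT.

**Theorem 4.** *Let $s\ge2$ and $q=1-1/s$. The $K_1$-ratio of $\mathrm{TROT}(q,\lambda,\mathbf 1\mathbf 1^\top)$ is at most*
$$3s+5(4n)^{1/s}+13.$$
*If $s^s=4n$, this equals $(8+o(1))\ln n/\ln\ln n$.*

Tsallis entropy is therefore optimal among separable rules, up to a constant factor.

Two opposing effects explain the rate. First, take $\mathbf r=\mathbf c=(1-\varepsilon,\varepsilon)$, a small minority and a small party. Their common cell can be as large as $\varepsilon$. Shannon entropy estimates it by $\varepsilon^2$, while Tsallis entropy gives about $\varepsilon/(1+2^s)$, so $s$ should be small. Second, when $s$ is small, the regularizer tends to split very light columns evenly between the rows. Many such columns can use up a light row and leave almost nothing for its other cells. The effects balance when $s^s$ is about $n$.

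## 5 Power divergences and escort distributions

Lemma 1 of [13] relates TROT of index $q$ to the divergence $K_{1/q}$ between escort distributions. The same pairing of indices arises from the minimax problem. Fix $\alpha>1$, put $q=1/\alpha$, and define
$$Z=\max_{P\in U}\sum_{ij}p_{ij}^q\mu_{ij}^{1-q}.$$
The maximizer $P^\circ$ is a TROT plan with reference weights $\mu$. Its *escort* is the estimate
$$x^\circ_{ij}=(p^\circ_{ij})^q\mu_{ij}^{1-q}/Z.$$

**Theorem 5.** *For all marginals,*
$$Z^\alpha/4\ \le\ 1+(\alpha-1)R_\alpha\ \le\ 1+(\alpha-1)\,\mathrm{risk}_\alpha(X^\circ)\ \le\ Z^\alpha.$$
*Moreover, the $K_\alpha$-ratio of $X^\circ$ is bounded by a constant depending only on $\alpha$.*

The escort generally has the wrong marginals. This is unavoidable for an estimator whose ratio is bounded in $n$.

**Theorem 6.** *Let $\alpha>1$ and $\theta=(\alpha-1)^2/\alpha$. Every proper estimator has $K_\alpha$-ratio at least*
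$$\frac{(n-1)^{\alpha-1}-1}{\alpha\,n^{1-1/\alpha}}=\Big(\frac1\alpha-o(1)\Big)n^\theta.$$
*Some proper estimator has $K_\alpha$-ratio $O_\alpha(n^\theta)$.*

For Pearson's $\chi^2$, any method that outputs a transportation plan thus loses a factor at least $(n-2)/(2\sqrt n)$. This holds even if its cost and regularizer depend on the marginals.

## 6 Discussion and conclusion

The following table summarizes the ratios.

| Estimator | Loss | Ratio |
|---|---|---|
| TROT with $q\ge1$ and a fixed cost | $K_1$ | $\infty$ |
| Best separable rule; best TROT | $K_1$ | $\Theta(\log n/\log\log n)$ |
| Sinkhorn with cost $M^\star$ | $K_1$ | $<2.45$ |
| Best proper estimator | $K_\alpha$, $\alpha>1$ | $\Theta_\alpha(n^{(\alpha-1)^2/\alpha})$ |
| Escort $X^\circ$ | $K_\alpha$, $\alpha>1$ | $O_\alpha(1)$ |

These are worst-case statements. They do not conflict with the good results reported in [13] for $q>1$ and an informative cost. The lower bounds concern relative error, on marginals with small groups. They also depend on the loss. For the absolute error, any two tables are within $4\delta$ of each other and Lemma 1 in the SM gives two at distance at least $2\delta$, so every proper estimator has ratio at most $4$.

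Two questions remain open: the leading constant of $\ln n/\ln\ln n$ for the best separable rule, and the exact ratio of $X^\star$, which may be well below $2.45$.

---

# Supplementary Material: proofs

**Table of contents.** A: Two lemmas on tables. B: Proof of Theorems 1 and 2. C: Proof of Theorem 3. D: Proof of Theorem 4. E: Proof of Theorems 5 and 6.

We use two standard facts. First, view the lines as nodes and the cells as edges of a bipartite graph. Then the support of a vertex of $U$ is a forest. Second, at an optimizer over $U$ with positive entries, the gradient of a differentiable objective has the form $u_i+v_j$. The maximizers of $F$, and of $\sum w_{ij}p_{ij}^q$ with $w>0$ and $0<q<1$, have positive entries, because the summands have infinite slope at $0$ and $\mathbf r\mathbf c^\top>0$.

## A Two lemmas on tables

**Lemma 1.** *There are tables $P,P'$ such that each has mass at least $\delta$ outside the support of the other.*

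*Proof.* Cut $[0,1]$ into consecutive intervals $I_i$ of lengths $r_i$, and also into consecutive intervals $J_j$ of lengths $c_j$. Set $p_{ij}=|I_i\cap J_j|$ and $p'_{ij}=|I_i\cap(1-J_j)|$.

Suppose $(i,j)$ and $(k,l)$ lie in both supports, with $i<k$. The first table forces $j\le l$ and the second forces $j\ge l$. Thus any two common cells share a line, which implies that all common cells lie in one line. That line has mass at most $1-\delta$. ∎

**Lemma 2.** *For every table $X$ there is a set of cells $S$ on which $1\le\mu_{ij}/x_{ij}\le2$, such that every table $P$ satisfies*
$$P(S^c)\le3\delta,\qquad \sum_{(i,j)\in S}p_{ij}\Big(\frac{\mu_{ij}}{x_{ij}}-1\Big)\le2\delta.$$

*Proof.* By symmetry, assume $r_1=1-\delta$, so that $\mu_{1j}=c_j$. Let $S=\{(1,j):x_{1j}\ge c_j/2\}$. Since $\sum_j(c_j-x_{1j})=\delta$, the columns that miss $S$ have total mass at most $2\delta$. The rows other than the first have mass $\delta$. This gives the first bound. On $S$, the summand is at most $2(c_j-x_{1j})$, which gives the second. ∎

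## B Proof of Theorems 1 and 2

Theorem 1 corresponds to $\mathcal P=U$. In both cases let $X$ maximize $F$ over $\mathcal P$.

**Upper bounds.** We use the optimality condition for information projections [3]. For $P\in\mathcal P$, the derivative of $F$ at $X$ in the direction $P-X$ is nonpositive. This forces $\operatorname{supp}P\subseteq\operatorname{supp}X$ and $\sum(p_{ij}-x_{ij})\ln(\mu_{ij}/x_{ij})\le0$. Since $p_{ij}\le\mu_{ij}$,
$$K_1(P,X)\le\sum p_{ij}\ln(\mu_{ij}/x_{ij})\le F(X).$$

**Averaging.** Let $P$ be a random element of $\mathcal P$ with mean $\bar P$. For every estimate $X'$,
$$\mathbb E K_1(P,X')=\mathbb EK_1(P,\bar P)+K_1(\bar P,X')\ \ge\ \mathbb EK_1(P,\bar P)=F(\bar P)-\mathbb EF(P).\tag{1}$$
The last equality holds because $F-H_1$ is linear. Also, by Jensen's inequality,
$$F(P)\le\ln\sum_{(i,j)\in\operatorname{supp}P}\mu_{ij}.\tag{2}$$

**Lower bounds in Theorem 1.** Write $X^\star$ as the mean of a random vertex $P$ of $U$. Root the trees of $\operatorname{supp}P$, with a heaviest line among the roots, and charge each edge to its child endpoint. An edge has $\mu_{ij}$ at most the mass of that endpoint. No line is charged twice, and the chosen heaviest line is not charged. The sum in (2) is therefore at most $2-(1-\delta)$, and (1) gives $R_1\ge V-\ln(1+\delta)$.

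Next apply (1) to a uniform choice between the two tables of Lemma 1. A cell contributes $\frac12[p\ln(p/\bar p)+p'\ln(p'/\bar p)]\ge0$ to $\mathbb EK_1(P,\bar P)$. If $pp'=0$, the contribution equals $\bar p\ln2$. Hence $R_1\ge\delta\ln2$, and
$$V\le R_1+\delta\le(1+1/\ln2)R_1.$$

For sharpness, take $\mathbf r=(1-\varepsilon,\varepsilon)$ and $\mathbf c=(\frac12,\frac12)$ with $\varepsilon\to0$. Then
$$V\ge F(\mathbf r\mathbf c^\top)=-(1-\varepsilon)\ln(1-\varepsilon)+\varepsilon\ln2.$$
Evaluating $K_1(\cdot,\mathbf r\mathbf c^\top)$ at the two vertices of $U$ gives $R_1\le\varepsilon\ln2+O(\varepsilon^2)$. So $V/R_1\to1+1/\ln 2$.

**Lower bound in Theorem 2.** Write $X$ as the mean of a random vertex $P$ of the polytope
$$\{P\in U:\langle P,M_t\rangle=\langle X,M_t\rangle\text{ for all }t\le k\}\subseteq\mathcal P.$$
The columns of the constraint matrix indexed by $\operatorname{supp}P$ are linearly independent. An $a\times b$ submatrix with $a,b\ge1$ thus contains at most
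$$\min(ab,\ a+b-1+k)\le\tfrac12(1+\sqrt k)(a+b)$$
support cells. To check this inequality, use $ab\le(a+b)^2/4$ when $a+b\le2(1+\sqrt k)$. Otherwise use $k-1\le(\sqrt k-1)(a+b)/2$.

Let $a(z)$ and $b(z)$ count the rows and the columns of mass greater than $z$. Both functions integrate to $1$ over $z>0$, so
$$\sum_{\operatorname{supp}P}\mu_{ij}=\int_0^\infty\#\{(i,j)\in\operatorname{supp}P:r_i>z,\ c_j>z\}\,dz\le1+\sqrt k.$$
Now (1) and (2) give the bound.

For equality, take uniform marginals and use $k=(n-1)^2$ constraints to specify the uniform table. The minimax risk is $0$, and $F(X)=\ln n=\ln(1+\sqrt k)$. ∎

**Remark.** Let $\mathbf r=(\frac12,\frac12)$. The risk of $\mathbf r\mathbf c^\top$ is the largest mutual information of a table. It is at most $\ln2$, with equality only if the columns can be split into two sets of mass $\frac12$. If they can, there are two tables with disjoint supports, and (1) gives $R_1=\ln2$. So deciding whether $R_1=\ln2$ solves PARTITION. Similar reductions for entropy minimization appear in [12].

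## C Proof of Theorem 3

**Test marginals.** Take integers $t\ge4$ and $L\ge0$, and put $\varepsilon=2^{-t}$ and $N=2^L$. Let $\{i,i'\}=\{1,2\}$. Choose distinct columns $j,k$ and a set $D$ of $N$ further columns. Define
$$r_i=1-\varepsilon,\quad r_{i'}=\varepsilon,\qquad c_j=\varepsilon,\quad c_k=1-4\varepsilon,\quad c_l=3\varepsilon/N\ \ (l\in D).$$
All other lines have zero mass. For a separable rule and a column $l$, write
$$\Delta^i_l(u,v)=\phi'_{il}(2^{-v})-\phi'_{i'l}(2^{-u}).$$

**Lemma 3.** *Suppose that the output $X$ of the rule on these marginals satisfies $\mathrm{risk}_1(X)\le\rho R_1$, with $\rho<\infty$. Let $b=\lceil(5\rho+1)/\ln2\rceil$. Then*
$$\Delta^i_k(t,1)\le\Delta^i_j(t+b,t),\tag{3}$$
*and, for at least one $l\in D$,*
$$\Delta^i_l(t+L,t+L-1)\le\Delta^i_j(t+b,t).\tag{4}$$

*Proof.* The entries of $\mu$ sum to at most $1$ in row $i$ and at most $5\varepsilon$ in row $i'$. By Theorem 1 and (2), $R_1\le5\varepsilon$.

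The risk of $X$ is finite and $\mathbf r\mathbf c^\top\in U$, so $X$ has positive entries. Therefore $\phi'_{il}(x_{il})-\phi'_{i'l}(x_{i'l})$ has the same value $\tau$ for all columns $l$ of positive mass. We bound $\tau$ in three ways, using that the derivatives are increasing.

*Column $j$.* Some table has $p_{i'j}=\varepsilon$. Each term of $K_1(P,X)=\sum(p\ln(p/x)-p+x)$ is nonnegative, so
$$\varepsilon\ln(\varepsilon/x_{i'j})-\varepsilon\le5\rho\varepsilon.$$
Thus $x_{i'j}\ge2^{-t-b}$. Since $x_{ij}\le2^{-t}$, we get $\tau\le\Delta^i_j(t+b,t)$.

*Column $k$.* We have $x_{i'k}\le\varepsilon$ and $x_{ik}\ge1-5\varepsilon\ge\frac12$. So $\tau\ge\Delta^i_k(t,1)$.

*Columns in $D$.* Some $l\in D$ has $x_{i'l}\le\varepsilon/N$, and hence $x_{il}\ge2\varepsilon/N$. So $\tau\ge\Delta^i_l(t+L,t+L-1)$. ∎

**Part (i).** Let the rule have finite ratio $\rho$, and take $L=\lfloor\frac12\log_2n\rfloor$. We show that
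$$L\le b\,(4+\log_2b).\tag{5}$$
We may assume $L\ge3b$. For $u\ge1$, define
$$G_l(u)=\sum_{i=1,2}\big(\phi'_{il}(1/2)-\phi'_{il}(2^{-u})\big).$$
Each $G_l$ is strictly increasing, $G_l(1)=0$, and $\Delta^1_l(u,v)+\Delta^2_l(u,v)=G_l(u)-G_l(v)$.

We first show that these functions grow geometrically. Adding (3) for $i=1$ and $i=2$ gives
$$G_j(t+b)\ge G_j(t)+G_k(t)\qquad(j\ne k,\ t\ge4).\tag{6}$$
Hence $g=\min_jG_j$ satisfies $g(t+b)\ge2g(t)$ and $g(t+b)\ge G_1(t)$ for integers $t\ge4$. It follows that
$$G_1(4+L)\ \ge\ g(4+L)\ \ge\ 2^{\lfloor L/b\rfloor-3}g(4+3b)\ \ge\ 2^{L/b-4}\,G_1(4+2b).\tag{7}$$

We next bound the growth from above. Fix $j=1$ and $k=2$. For given $i$ and $t$, inequality (4) is a condition on $l$ that does not involve $D$. Fewer than $N$ columns $l\ge3$ violate it, since otherwise we could form $D$ from violators and contradict Lemma 3.

For large $n$, we have $2bN\le L\sqrt n\le n-2$. So one column $l\ge3$ satisfies (4) for both values of $i$ and all $t\in\{5,\dots,4+b\}$. Adding these $2b$ inequalities, the left sides telescope:
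$$G_l(4+L+b)-G_l(4+L)\le\sum_{t=5}^{4+b}\big(G_1(t+b)-G_1(t)\big)\le b\,G_1(4+2b).$$
By (6), the left side is at least $G_1(4+L)$. Comparing with (7) gives $2^{L/b-4}\le b$, which is (5).

Finally, (5) implies $b\ge(\frac12-o(1))\ln n/\ln\ln n$. Therefore
$$\rho\ge\Big(\frac{\ln2}{10}-o(1)\Big)\frac{\ln n}{\ln\ln n},$$
and $(\ln2)/10>1/15$.

**Part (ii).** For TROT we can take $\phi_{il}(p)=\lambda m_{il}p+\phi(p)$, where $\phi''(p)=qp^{q-2}$. With $\gamma=1-q$, this gives
$$\Delta^1_l(u,v)=\lambda(m_{1l}-m_{2l})+(q\ln2)\,J(v,u),\qquad J(v,u)=\int_v^u2^{\gamma w}\,dw.$$
Take $i=1$. Order the columns by increasing $m_{1l}-m_{2l}$, and let $j$ and $k$ be the first and second. Then (3) and (4) imply the same inequalities without the costs:
$$J(1,t)\le J(t,t+b),\qquad J(t+L-1,t+L)\le J(t,t+b).\tag{8}$$
Choose $L=\lfloor\log_2(n-2)\rfloor$, $t=2L+2$ and any admissible $D$. These marginals do not depend on $q$ or $\lambda$.

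Suppose some $q,\lambda$ achieve risk at most $\rho R_1$ on them. We claim that $L\le1+b+2b\log_2b$, and may assume $b\le L$. Put $z=2^{-\gamma b}$. Then
$$J(1,t)\ge J(t-2b,t)=(z+z^2)\,J(t,t+b).$$
The first inequality in (8) gives $z+z^2\le1$. Thus $z<2^{-1/2}$, that is, $\gamma>1/(2b)$. The second now gives $2^{\gamma(L-1)}\le b\,2^{\gamma b}$, which proves the claim. Again $b\ge(\frac12-o(1))\ln n/\ln\ln n$, and we conclude as in (i).

**Part (iii).** Suppose the ratio $\rho$ is finite. Choose $i,j,k$ as in (ii), with $L=0$ and $t=b+4$. Since $\gamma\le0$, the integrand of $J$ is positive and nonincreasing. Hence $J(1,t)>J(t,t+b)$, contradicting (8). ∎

## D Proof of Theorem 4

The plan $X$ maximizes $\sum p_{ij}^q$ over $U$. It has positive entries, and $T_{ij}=x_{ij}^{-1/s}$ has the form $u_i+v_j$. In particular,
$$T_{ij}=T_{kj}+T_{il}-T_{kl}.\tag{9}$$
If $r_k\le r_i$ then $u_k\ge u_i$, since otherwise row $k$ would exceed row $i$ entry by entry. The same holds for columns. As $T_{il}T_{kj}-T_{ij}T_{kl}=(u_k-u_i)(v_l-v_j)$, we obtain
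$$x_{ij}x_{kl}\ge x_{il}x_{kj}\qquad\text{whenever } r_k\le r_i,\ c_l\le c_j.\tag{10}$$

Let $\ell_{ij}=\ln(\mu_{ij}/x_{ij})\ge0$, and define its row and column averages
$$h_i=\frac1{r_i}\sum_lx_{il}\ell_{il},\qquad h'_j=\frac1{c_j}\sum_kx_{kj}\ell_{kj}.$$
They satisfy $\sum_ir_ih_i=\sum_jc_jh'_j=F(X)\le V$. The key step bounds every $\ell_{ij}$ by these averages, however small $x_{ij}$ is. Write $\kappa=(4n)^{1/s}$.

**Lemma 4.** *For every cell, $\ell_{ij}\le s\ln2+(2+\kappa)(h_i+h'_j)$.*

*Proof.* Fix $(i,j)$, and put $m=\mu_{ij}$ and $h=2(h_i+h'_j)$. We must show that $\ell_{ij}\le s\ln2+h+\kappa h/2$. Define
$$A=\Big\{k:\ell_{kj}\le h,\ x_{kj}\ge\frac{c_j}{4n}\Big\},\qquad B=\Big\{l:\ell_{il}\le h,\ x_{il}\ge\frac{r_i}{4n}\Big\}.$$
By Markov's inequality, the cells of column $j$ with $\ell_{kj}>h$ have mass at most $c_j/2$. Those with $x_{kj}<c_j/(4n)$ have mass at most $c_j/4$. So $\sum_{k\in A}x_{kj}\ge c_j/4$, and likewise $\sum_{l\in B}x_{il}\ge r_i/4$. In particular, both sets are nonempty.

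*Case 1: $r_k<m$ for all $k\in A$, and $c_l<m$ for all $l\in B$.* Pick $l\in B$. Then $c_l=\mu_{il}\le e^hx_{il}$. Summing (10) over $k\in A$ gives
$$x_{ij}\,c_l\ \ge\ x_{ij}\sum_{k\in A}x_{kl}\ \ge\ x_{il}\,c_j/4.$$
Thus $x_{ij}\ge e^{-h}m/4$, and $\ell_{ij}\le h+\ln4$. This suffices because $s\ge2$.

*Case 2: otherwise.* By symmetry, assume that some $k\in A$ has $r_k\ge m$. Then $\mu_{kj}\ge m$, so $T_{kj}\le e^{h/s}m^{-1/s}$.

Pick $l\in B$. If $c_l\ge m$, then in the same way $T_{il}\le e^{h/s}m^{-1/s}$. If $c_l<m$, then $x_{kl}\le c_l=\mu_{il}\le e^hx_{il}$, and the last two terms of (9) nearly cancel:
$$T_{il}-T_{kl}\le(1-e^{-h/s})\,T_{il}\le\frac hs\,\kappa\,m^{-1/s}.$$
The last step uses $x_{il}\ge m/(4n)$.

In either event, (9) yields $T_{ij}\le(2+\kappa h/s)\,e^{h/s}m^{-1/s}$. Hence
$$\ell_{ij}\le h+s\ln(2+\kappa h/s)\le h+s\ln2+\kappa h/2.\qquad∎$$

Now let $P$ be any table, and take $S$ from Lemma 2. We use $\ell_{ij}\le\mu_{ij}/x_{ij}-1$ on $S$, and Lemma 4 elsewhere:
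$$K_1(P,X)\le\sum p_{ij}\ell_{ij}\le2\delta+3\delta s\ln2+2(2+\kappa)V.$$
By Theorem 1, $\delta\le R_1/\ln2$ and $V\le2.45R_1$. The right side is therefore at most $(3s+5\kappa+13)R_1$. ∎

## E Proof of Theorems 5 and 6

We write $e$ for a cell. The following lemma combines a decomposition into stars with knapsack rounding, in the spirit of [14].

**Lemma 5.** *For every table $\bar P$, there is a random table $P$ with $\Pr(p_e=\mu_e)\ge\bar p_e/(4\mu_e)$ for all $e$.*

*Proof.* By taking mixtures, we may assume that $\bar P$ is a vertex. Root its forest, and group the edges into stars according to their parent endpoint. With probability $\frac12$ each, retain the stars centred at even depth or those centred at odd depth. The retained stars have no node in common.

In a retained star whose centre has mass $w$, the vector $(\bar p_e/\mu_e)_e$ belongs to the polytope
$$\Big\{y:0\le y_e\le1,\ \sum_e\mu_ey_e\le w\Big\}.$$
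Draw a vertex of this polytope with that vector as its mean. It has at most one fractional coordinate. With probability $\frac12$ keep the edges of value $1$, and otherwise keep the fractional edge, if there is one.

Overall, $e$ is kept with probability at least $\bar p_e/(4\mu_e)$. Putting mass $\mu_e$ on each kept edge exceeds no marginal. Complete this matrix to a table. The kept cells still equal $\mu_e$, since no table exceeds $\mu$. ∎

**Upper bound in Theorem 5.** By optimality, $(\mu_{ij}/p^\circ_{ij})^{1-q}$ has the form $u_i+v_j$. Its inner product with a table is therefore constant on $U$:
$$\sum_ep_e(\mu_e/p^\circ_e)^{1-q}=Z\qquad\text{for all }P\in U.\tag{11}$$
Since $\mu_e/x^\circ_e=Z(\mu_e/p_e^\circ)^q$ and $q(\alpha-1)=1-q$,
$$\sum_ep_e^\alpha(x^\circ_e)^{1-\alpha}\le\sum_ep_e(\mu_e/x_e^\circ)^{\alpha-1}=Z^\alpha.$$

**Lower bounds in Theorem 5.** Put $Y=(1+(\alpha-1)R_\alpha)^q$. For any random table $P$ and any estimate $X$ of finite risk, Hölder's inequality gives
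$$\sum_e(\mathbb Ep_e^\alpha)^q\le\Big(\sum_e\mathbb E[p_e^\alpha]\,x_e^{1-\alpha}\Big)^q.$$
This yields Sibson's bound [16],
$$Y\ge\sum_e(\mathbb Ep_e^\alpha)^q.\tag{12}$$

Apply Lemma 5 to $P^\circ$. Each term of (12) is then at least $4^{-q}(p_e^\circ)^q\mu_e^{1-q}$. Hence $Y^\alpha\ge Z^\alpha/4$, which completes the displayed inequalities of the theorem.

To bound the ratio, we treat a heaviest line separately. It contributes at most $1$ to $Z$, because its entries of $\mu$ sum to at most $1$. By Jensen's inequality, it contributes at least $1-\delta$ to (12). So
$$Y\ge1-\delta+4^{-q}(Z-1).$$
Next apply (12) to a uniform choice between the tables of Lemma 1. Each term is at least $\mathbb Ep_e$, and equals $2^{1-q}\,\mathbb Ep_e$ outside the common support. So $Y\ge1+(2^{1-q}-1)\delta$.

Together, these two bounds give a constant $C\ge1$, depending only on $\alpha$, with
$$\delta\le C(Y-1),\qquad Z-1\le C(Y-1).\tag{13}$$
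For $y\ge0$, comparing derivatives shows that $(1+Cy)^\alpha-1\le C^\alpha((1+y)^\alpha-1)$. Thus $Z^\alpha-1\le C^\alpha(Y^\alpha-1)$, and $\mathrm{risk}_\alpha(X^\circ)\le C^\alpha R_\alpha$. ∎

**Lower bound in Theorem 6.** Let $N=n-1$ and $\mathbf r=\mathbf c=(1-\varepsilon,\varepsilon/N,\dots,\varepsilon/N)$. Let $X$ be any table. Its lower right $N\times N$ block has mass at most $\varepsilon$, so one of the $N$ cyclic diagonals of that block has mass at most $\varepsilon/N$.

Let $P$ put mass $1-\varepsilon$ on $(1,1)$ and $\varepsilon/N$ on each cell of that diagonal. By convexity of $x\mapsto x^{1-\alpha}$, and since $x_{11}\le1-\varepsilon$,
$$\sum_ep_e^\alpha x_e^{1-\alpha}\ge1-\varepsilon+N\Big(\frac\varepsilon N\Big)^\alpha\Big(\frac{\varepsilon}{N^2}\Big)^{1-\alpha}=1+\varepsilon(N^{\alpha-1}-1).$$

On the other hand, row $1$ contributes at most $1$ to $Z$. By Hölder's inequality, any other row $i$ contributes at most $r_i^q(nr_i)^{1-q}$. So $Z\le1+\varepsilon n^{1-q}$, and Theorem 5 gives
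$$\frac{\mathrm{risk}_\alpha(X)}{R_\alpha}\ge\frac{\varepsilon(N^{\alpha-1}-1)}{(1+\varepsilon n^{1-q})^\alpha-1}.$$
Letting $\varepsilon\to0$ proves the bound.

**Upper bound in Theorem 6.** The line sums of $\mu/n$ are at most $\mathbf r,\mathbf c$. Complete it to a table $W$, and set $X=(P^\circ+W)/2$. Then $\mu_e/x_e\le2\min(n,\mu_e/p^\circ_e)$. Since $\alpha-1=\theta+(1-q)$,
$$(\mu_e/x_e)^{\alpha-1}\le2^{\alpha-1}n^\theta(\mu_e/p_e^\circ)^{1-q}.\tag{14}$$
For every table $P$,
$$(\alpha-1)K_\alpha(P,X)\le\sum_ep_e\big((\mu_e/x_e)^{\alpha-1}-1\big).$$

Split this sum using the set $S$ of Lemma 2. For $y\in[1,2]$ we have $y^{\alpha-1}-1\le y^\alpha-1\le2^\alpha(y-1)$, so $S$ contributes at most $2^{\alpha+1}\delta$. By (14), (11) and $\mu_e\ge p^\circ_e$, its complement contributes at most
$$2^{\alpha-1}n^\theta\,(Z-P(S))\le2^{\alpha-1}n^\theta\,(Z-1+3\delta).$$
By (13), the total is $O_\alpha(n^\theta)(Y-1)$. Finally, $Y-1\le Y^\alpha-1=(\alpha-1)R_\alpha$, so $\mathrm{risk}_\alpha(X)=O_\alpha(n^\theta)R_\alpha$. ∎
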